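\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\G}{{\mathcal G}}
\newcommand{\GG}{{\mathbf G}}
\newcommand{\LL}{{\mathbf \Lambda}}
\newcommand{\KK}{{\mathbf K}}
\newcommand{\RR}{{\mathbf R}}
\newcommand{\WW}{{\mathbf W}}
\newcommand{\BB}{{\mathbf B}}
\newcommand{\YY}{{\mathbf Y}}
\newcommand{\HH}{{\mathbf H}}
\newcommand{\II}{{\mathbf I}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lam}{\Lambda}

\title{Mismatched Gaussian Process Regression\\ with Exponentially Many Binary Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sollich's approximation to the learning curve of a mismatched Gaussian process is known to become exact in large input dimension $d$ when the number of examples $n$ is polynomial in $d$. I consider uniformly distributed binary inputs, and students whose eigenvalues decrease with the degree by at most a factor $O(d)$ per degree. These include the RBF, Ornstein--Uhlenbeck and Mat\'ern covariance functions with lengthscale $\propto\sqrt d$. I prove that the relative error of the approximation vanishes uniformly over $d\le n\le 2^{d-d^{3/4}}$, over all teachers, and over all noise levels including zero. For a student that assumes zero noise, a duality gives a second asymptotically exact formula when the expected number of \emph{unseen} inputs lies in this range. There the original approximation can fail, and a second cascade of over-fitting maxima appears. For large $d$, a zero-noise RBF student of a noisy RBF teacher has at least $d-3d^{7/8}$ maxima in its learning curve, and about half of these lie at $n>2^d$.
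\end{abstract}

\section{Introduction}

How fast a Gaussian process (GP) learns depends on how well the `student' model suits the `teacher' that generates the data. Sollich~\cite{Sollich} derived an approximation for the learning curve $\eps(n)$, the average generalization error after $n$ examples, when the two do not match. For binary inputs of large dimension $d$ he predicted a sequence of learning stages, with plateaux and arbitrarily many over-fitting maxima. His formula has since been rederived several times and is now the standard description of kernel ridge regression~\cite{rederived}. It has been proved for features with strong concentration properties~\cite{CheMon}. For actual covariance functions on binary or spherical inputs, the plateaux~\cite{plateaux} and maxima~\cite{maxima} have been established when $n$ grows as a fixed power of $d$. Closest to the present work is the multiplicative error bound of Misiakiewicz and Saeed~\cite{MisSae}, whose assumptions they verify on the sphere in that same regime. For $n$ exponential in $d$, the formula has been adopted as a hypothesis~\cite{MedVarSre}.

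Polynomial $n$ reaches only a bounded number of the $d+1$ learning stages, so almost all of the learning curve lies beyond these results. The proofs rest on two facts: quadratic forms in the low-degree eigenfunctions concentrate, and the high-degree part of the covariance matrix is nearly a multiple of the identity. The first holds up to degree $o(d)$, by work of Yaskov (see~\cite{tensor}), but fails at degrees proportional to $d$. The second fails once $n$ exceeds $2^{d/2}$, where the training set contains neighbouring and repeated inputs. My aim is to find the learning curve without either fact.

The setting is the first example of~\cite{Sollich}. Training inputs $x^1,\dots,x^n$ and the test input $x$ are independent and uniform on $\{-1,1\}^d$, which has $N=2^d$ points. The functions $\phi_S(x)=\prod_{a\in S}x_a$, for $S\subseteq\{1,\dots,d\}$, are orthonormal. There are $N_s=\binom ds$ of degree $|S|=s$, and $V_s=N_0+\dots+N_s$ of degree at most $s$. The teacher $\theta_*$ is any fixed function, or any random function independent of the inputs, and $\Lam^*_S<\infty$ is the mean square of its coefficient on $\phi_S$. The outputs $y^i$ equal $\theta_*(x^i)$ plus independent noise of mean zero and variance $\sigma_*^2\ge0$.

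The student assumes a noise level $\sigma^2\ge0$ and a covariance function $C(x,x')=\sum_S\Lam_S\phi_S(x)\phi_S(x')$ that depends only on $x\cdot x'$, so that $\Lam_S=\Lam_{|S|}$. My only assumption on it is that, for some constant $b\ge1$,
\begin{equation}
0<\Lam_s/(bd)\le\Lam_{s+1}\le\Lam_s\qquad(0\le s<d).
\label{adm}
\end{equation}
Section~3 checks this for the standard choices. The student predicts $\hat\theta(x)={\mathbf k}(x)\T\KK^{-1}{\mathbf y}$, where $K_{ij}=C(x^i,x^j)+\sigma^2\delta_{ij}$ and $k_i(x)=C(x^i,x)$. The case $\sigma^2=0$ means the limit $\sigma^2\to0$, in which outputs at repeated inputs are averaged and then interpolated. The learning curve is $\eps(n)=\av{[\hat\theta(x)-\theta_*(x)]^2}$, averaged over all sources of randomness.

To state Sollich's approximation, let $z>0$ solve
\begin{equation}
F(z)\equiv\sigma^2z+\sum_S h_S(z)=n,\qquad h_S(z)=\frac{z\Lam_S}{1+z\Lam_S},
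\label{F}
\end{equation}
and write $h_S=h_S(z)$. His final result can then be rearranged as
\begin{equation}
\eps_1(n)=\frac{\sum_S\Lam^*_S(1-h_S)^2+\gamma\sigma_*^2}{1-\gamma},\qquad
\gamma=\frac1n\sum_Sh_S^2 .
\label{eps1}
\end{equation}
Theorem~\ref{t1} shows that, under~\eqref{adm} and for large $d$, the ratio $\eps/\eps_1$ differs from 1 by at most $\max\{n^{-c},(n/N)^c\}$ throughout
\begin{equation}
d\le n\le 2^{d-d^{3/4}},
\label{range}
\end{equation}
where $c>0$ is an absolute constant. Theorem~\ref{t2} gives a different formula, of the same accuracy, for $\sigma^2=0$ when the expected number of inputs missing from the training set lies in the range~\eqref{range}. This covers $n$ from about $d^{3/4}N\ln2$ to $N\ln(N/d)$, shortly before every input has been seen. Theorem~\ref{t3} deduces that a zero-noise RBF student of a noisy RBF teacher over-fits at all but $3d^{7/8}$ of the $d$ transitions between stages. The crossover between the two ranges is not treated.

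\section{Deriving the learning curves}

Let $\psi(x)$ be the vector with entries $\phi_S(x)$, let $\Phi$ have rows $\psi(x^i)\T$, and let $\LL={\rm diag}(\Lam_S)$. Define
\[
\RR=\LL\Phi\T\KK^{-1},\qquad \G=\LL-\RR\Phi\LL,\qquad \WW=\RR\RR\T .
\]
These have limits as $\sigma^2\to0$. For $\sigma^2>0$ we have $\G=(\LL^{-1}+\sigma^{-2}\Phi\T\Phi)^{-1}$. Thus $\G$ decreases in the positive semidefinite order when examples are added, and increases with $\sigma^2$. The coefficient vector of $\hat\theta$ is $\RR{\mathbf y}$, and $\II-\RR\Phi=\G\LL^{-1}$. Multiplying all inputs componentwise by a fixed $x^0$ conjugates $\G$ by ${\rm diag}(\phi_S(x^0))$. Hence $\av\G$ and $\av{\G^2}$ are diagonal, and
\begin{equation}
\eps=\sum_S\left[\Lam_S^*\Lam_S^{-2}\av{(\G^2)_{SS}}+\sigma_*^2\av{W_{SS}}\right].
\label{exact}
\end{equation}

Let $A$ be the set of distinct training inputs, $C_A$ the restriction of $C$ to $A\times A$, and $\omega=\sigma^2+\lambda_{\min}(C_A)$. The nonzero eigenvalues $\mu_j$ of $\Phi\LL\Phi\T$ are those of ${\mathbf m}^{1/2}C_A{\mathbf m}^{1/2}$, with $\mathbf m$ the diagonal matrix of multiplicities. So $\sigma^2+\mu_j\ge\omega$. Applying $\LL\Phi\T$ to the corresponding orthonormal eigenvectors gives vectors $w_j$ with
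\[
\LL-\G=\sum_j\frac{w_jw_j\T}{\sigma^2+\mu_j},\qquad
\WW=\sum_j\frac{w_jw_j\T}{(\sigma^2+\mu_j)^2},\qquad
\sum_jw_jw_j\T=\LL\Phi\T\Phi\LL .
\]
Writing $\G_t$ for $\G$ at noise level $\sigma^2+t$, we read off
\begin{equation}
\frac{t\,\WW}{1+t/\omega}\preceq\G_t-\G\preceq t\,\WW,\qquad
0\le\Lam_S-\G_{SS}\le\frac{n\Lam_S^2}{\omega},\qquad
W_{SS}\le\frac{n\Lam_S^2}{\omega^2}.
\label{basic}
\end{equation}

The approximation to $\G$ is the diagonal matrix $\GG$ with entries $G_S=(\Lam_S^{-1}+z)^{-1}=h_S/z$. Put $a=n/z=\sigma^2+\tr\GG$, and note that $zF'(z)=n(1-\gamma)$. I first obtain rough bounds on $F$, $\G$ and $\omega$ (Lemmas~\ref{growth}--\ref{lower}). The central step, Lemma~\ref{selfav}, shows that the predictive variance concentrates even though general quadratic forms do not. This determines $\av\G$ accurately enough for both terms of~\eqref{exact} to follow by taking differences.

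\paragraph{Conventions.} Throughout, $d\ge d_0(b)$. Unless stated otherwise, $n$ lies in~\eqref{range} up to a fixed factor at either end. In this section $c$ denotes positive absolute constants that may change from line to line, while constants in $O(\cdot)$ may depend on $b$. Rescaling $C$ and $\sigma^2$ together changes no prediction, so I take $\sigma^2+C(x,x)=1$. Then $\omega\le1$, $a\le1$ and $z\ge n$. Set
\[
\Delta=\Delta(n)=\min\{\ln n,\ \ln(N/n)\},\qquad Q=\ln n\,(\ln d)^2 .
\]
Call $n$ \emph{small} if $\ln n\le d^{3/4}$, in which case $\Delta=\ln n$. Otherwise call it \emph{large}, in which case $\Delta\ge d^{3/4}/2$. Let $T=Q^4$ for small $n$ and $T=e^{\sqrt d}$ for large $n$, so that $Q^4\le T\le n$. A number $M(b,d,n)\ge1$ is \emph{moderate} if $(\ln M)/\Delta\to0$ as $d\to\infty$, uniformly in $n$. Moderate factors can be absorbed into $e^{-c\Delta}$. An event is \emph{negligible} if its probability is at most $e^{-cQ}$.

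\paragraph{Rough bounds.}

\begin{lemma}\label{growth}
There is a moderate $M_0\ge4$ such that $F(M_0z)\ge Tn$, $F(z/M_0)\le n/T$ and $1-\gamma\ge1/M_0$.
\end{lemma}

\begin{proof}
It is enough to show that $F(M_0y)\ge TF(y)$ whenever $F(y)\le n$. The first two claims are then immediate. The third follows by concavity, since $2n\le F(M_0z)\le n+M_0n(1-\gamma)$.

Take $M_0\ge4T$. When $y$ is replaced by $M_0y$, the term $\sigma^2y$ and all terms with $h_S(y)\le1/(4T)$ grow by a factor of at least $2T$. If these terms make up half of $F(y)$ we are done. Otherwise the remaining modes are those of degree at most some $s$, and
\[
F(y)\le2V_s,\qquad V_s\le4Tn,\qquad y\Lam_s\ge1/(4T).
\]

For small $n$, the bound $2^s\le V_s$ gives $s=O(\ln n)$. Let $j=\lceil\log_2 (8T)\rceil$. For $i<s+j$ we have $N_{i+1}/N_i\ge d/[2(s+j)]\ge2$. Hence $F(y)\le4N_s$ and $N_{s+j}\ge8TN_s$, and by~\eqref{adm}
\[
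N_{s+j}\Lam_{s+j}\ge[2b(s+j)]^{-j}N_s\Lam_s .
\]
If $M_0\ge32T^2[2b(s+j)]^j$, it follows that
\[
F(M_0y)\ge\tfrac12N_{s+j}\min\{1,M_0y\Lam_{s+j}\}\ge4TN_s\ge TF(y).
\]
So $\ln M_0=O((\ln\ln n)^2)$ suffices.

For large $n$, any $i$ with $V_i\le16T^2n$ has $V_i\le Ne^{-d^{3/4}/2}$, and so $i\le d/2-cd^{7/8}$ by Stirling's formula. For such $i$,
\[
V_{i+1}\ge\frac{d-i}{i+1}\,V_i\ge(1+cd^{-1/8})V_i .
\]
Thus $V_{s+j}\ge4TV_s$ for some $j=O(d^{5/8})$. If $M_0\ge4T(bd)^j$ then $M_0y\Lam_{s+j}\ge1$, and $F(M_0y)\ge V_{s+j}/2\ge TF(y)$. Here $\ln M_0=O(d^{5/8}\ln d)$ suffices.
\end{proof}

Comparing term by term, $F'(y)/F'(z)$ lies between 1 and $(z/y)^2$. As $F$ is increasing and $zF'(z)\ge n/M_0$, the solution of~\eqref{F} is therefore stable:
\begin{equation}
|F(y)-n|\le\eta n,\quad\eta\le1/(8M_0)\qquad\Longrightarrow\qquad|y/z-1|\le4M_0\eta .
\label{stable}
\end{equation}

I use two inequalities of Tropp. For the first~\cite[Theorem 7.7.1]{Tropp15}, let $\YY_i$ be independent symmetric matrices with mean zero and $\lambda_{\max}(\YY_i)\le p$. Suppose that $\sum_i\av{\YY_i^2}\preceq{\mathbf\Sigma}$ and $\|{\mathbf\Sigma}\|\le v$. Then, for $t\ge\sqrt v+p/3$,
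\begin{equation}
\Pr\Big\{\lambda_{\max}\Big(\sum_i\YY_i\Big)\ge t\Big\}\le4\Big(1+\frac{\tr{\mathbf\Sigma}}v\Big)\exp\Big(-\frac{t^2/2}{v+pt/3}\Big).
\label{bern}
\end{equation}
(This form results from raising the top eigenvalue of $\mathbf\Sigma$ to $v$.) For the second~\cite{Tropp08}, let $\BB$ be a symmetric $p\times p$ matrix with zero diagonal, with entries at most $b_0$ in modulus and columns of Euclidean norm at most $b_1$. Let $2n\le p$ and $q\ge2\ln p$. Then a uniformly random $n\times n$ principal submatrix has norm
\begin{equation}
O\big(qb_0+\sqrt{qn/p}\;b_1+(n/p)\|\BB\|\big)
\label{sub}
\end{equation}
except with probability $2e^{-q}$. Tropp states this as a bound in $L^q$, for indices kept independently, here with probability $2n/p$. The form above follows from Markov's inequality, because at least $n$ indices are kept with probability at least $1/2$.

\begin{lemma}\label{upper}
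With $n-2$ or more examples, $\G\preceq\G_a\preceq2M_0\GG$ outside a negligible event.
\end{lemma}

\begin{proof}
Let $m=n-2$, $y=z/M_0$, $\GG'=(\LL^{-1}+y\II)^{-1}$ and $\HH=y\GG'$. Then $\tr\HH\le n/T$ by Lemma~\ref{growth}. Put $\YY_i=[\HH-\HH^{1/2}\psi(x^i)\psi(x^i)\T\HH^{1/2}]/m$. Since $1/(\sigma^2+a)\ge z/(2n)\ge y/m$,
\[
\G_a^{-1}\succeq\GG'^{-1/2}\Big(\II-\sum_{i\le m}\YY_i\Big)\GG'^{-1/2}.
\]
We have $\lambda_{\max}(\YY_i)\le1/m$. Also $\psi\T\HH\psi=\tr\HH$ for every input, so $\sum_i\av{\YY_i^2}\preceq(2/T)\HH$. By~\eqref{bern} with $v=2/T$, we get $\sum_i\YY_i\preceq\II/2$ except with probability $4(1+n)e^{-cT}$. Then $\G_a\preceq2\GG'\preceq2M_0\GG$.
\end{proof}

\begin{lemma}\label{lower}
Let the $n$ inputs be drawn with or without replacement.
\begin{enumerate}
\item[(i)] For every $n\ge2$, whether or not it lies in~\eqref{range}, $\av{\omega^{-4}}\le e^{O(\ln n\ln d)}$.
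\item[(ii)] There is a moderate $M_1$ such that $\omega\ge a/M_1$ outside a negligible event.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $J$ of coordinates, let $E_J(x,x')=2^{-|J|}\sum_{U\subseteq J}\phi_U(x)\phi_U(x')$. This is the indicator that $x$ and $x'$ agree on $J$. The pointwise product $CE_J$ has eigenvalues $2^{-|J|}\sum_{U\subseteq J}\Lam_{S\triangle U}\le(bd)^{|J|}\Lam_S$, so
\begin{equation}
C\succeq(bd)^{-|J|}\,CE_J .
\label{schur}
\end{equation}
In particular $\omega\ge(bd)^{-|J|}$ if $J$ separates the points of $A$.

(i) If $n>e^{d/20}$, let $J$ contain all coordinates. Otherwise, a union bound over randomly chosen coordinates shows that some $\lceil8\ln n\rceil$ of them separate all pairs of inputs at Hamming distance above $d/4$. At most $Z$ further coordinates separate the remaining pairs, where $Z$ counts the inputs within distance $d/4$ of an earlier one. Given its predecessors, an input is of this kind with probability at most $2ne^{-d/8}$. Hence $\av{(bd)^{4Z}}\le\exp[2n^2e^{-d/8}(bd)^4]\le2$.

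(ii) Let $y=M_0z$, so that $F(y)\ge Tn$. If $\sigma^2y\ge Tn/2$ then $\omega\ge\sigma^2\ge a/M_0$. Otherwise $D=\sum_Sh_S(y)\ge Tn/2$. Let $P$ be the covariance function with eigenvalues $h_S(y)/D$. These are at most $2/(Tn)$, while $P(x,x)=1$ and
\[
C\succeq(D/y)P\succeq(a/M_0)P .
\]

\emph{Small $n$.} I first show that $|P(x,x')|=o(1/Q)$ whenever $|x\cdot x'|\le d^{0.9}$. Let $\kappa_s$ be the mean of $\phi_S(x)\phi_S(x')$ over $|S|=s$. Then $\kappa_0=1$, $|\kappa_{d-s}|=|\kappa_s|$ and $(x\cdot x')\kappa_s=(d-s)\kappa_{s+1}+s\kappa_{s-1}$. For $1\le s\le d/4$ this gives
\[
|\kappa_{s+1}|\le\tfrac43(d^{-0.1}+s/d)\max\{|\kappa_s|,|\kappa_{s-1}|\}.
\]
So $|\kappa_s|\le2d^{-0.1}$ for $1\le s\le d/4$, and $\kappa_s=O(1/d)$ for $20\le s\le d/4$. For $d/4\le s\le3d/4$, the mean of $\kappa_s^2$ over $x'$ is $1/N_s\le e^{-cd}$. The given value of $x\cdot x'$ has probability $e^{-o(d)}$, so $|\kappa_s|\le e^{-cd}$. Now $P$ is a convex combination of the $\kappa_s$ with weights at most $N_s/D\le N_s/n$. If $n\le d^{20}$ then $P=O(d^{-0.1})$, while $Q=O(\ln^3d)$. If $n>d^{20}$ then $P=O(1/d)$, while $Q\le d^{3/4}\ln^2d$. This proves the claim.

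Draw $p=\lceil2Tn\rceil$ independent inputs, and write the matrix of $P$ on them as $\II+\BB$. Except with probability $p^2e^{-d^{0.8}/2}$, which is negligible, all entries of $\BB$ are $o(1/Q)$. Moreover $\II+\BB$ is the Gram matrix of $p$ independent unit vectors, whose second moment matrix has trace 1 and norm at most $5/p$. Applying~\eqref{bern} to their centred outer products, with $v=5$ and $t=Q$, gives $b_1\le\|\BB\|\le Q+5$ outside a negligible event. Now choose $n$ of the $p$ inputs at random. By~\eqref{sub} with $q=Q$, the resulting submatrix of $\BB$ has norm $o(1)+O(Q^{3/2}T^{-1/2})=o(1)$ outside a negligible event. Thus $\omega\ge a/(2M_0)$. Sampling without replacement amounts to conditioning on an event of probability at least $1/2$, so it is covered too.

\emph{Large $n$.} Strongly correlated inputs can now occur, but only in small clusters. It suffices to sample without replacement, because the distinct points of an independent sample can be completed to a uniform $n$-subset. Let $j=\lceil d^{0.7}\rceil$ and $m=\lceil d^{0.3}\rceil$. Let $E$ be the mean of $E_J$ over $|J|=j$, and put $P'=PE$. By~\eqref{schur} and the Schur product theorem,
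\[
C\succeq(bd)^{-j}(a/M_0)P'.
\]
Again $P'$ has unit diagonal and eigenvalues in $[0,2/(Tn)]$. As an $N\times N$ matrix it therefore has norm, and squared column norms, at most $2N/(Tn)$.

Let $\BB$ retain the entries of $P'$ at Hamming distance above $j$. Then $b_0\le(1-j/d)^j\le e^{-d^{0.4}}$ and $\|\BB\|\le2N/(Tn)+V_j$, where $nV_j/N\le e^{-d^{3/4}/2}$. By~\eqref{sub} with $q=d^2$, the restriction of $\BB$ to $A$ obeys $\|\BB_A\|=O(d^2e^{-d^{0.4}})$ outside a negligible event.

Join points of $A$ at distance at most $j$, and call the connected components clusters. A cluster with more than $m$ points contains a sequence of $m+1$ points in which each after the first is joined to an earlier one. This has probability at most $N(mV_jn/N)^m\le e^{-cd^{1.05}}$, which is negligible. A cluster with at most $m$ points is separated by at most $m$ coordinates, and these lie in a random $J$ with probability at least $d^{-m}$. On such a cluster $E\succeq d^{-m}\II$, and hence $P'\succeq d^{-m}\II$. The entries of $P'_A$ between different clusters form the matrix $\BB_A$ minus its diagonal blocks, whose norm is at most $2\|\BB_A\|=o(d^{-m})$. So we may take $M_1=2d^m(bd)^jM_0$, which is moderate.
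\end{proof}

From now on $M=\max\{2M_0,M_1\}$ and $\tilde\G=\GG^{-1/2}\G\GG^{-1/2}$. We must check that negligible events do not affect the averages. For $s=\lceil\log_2(2n)\rceil$ we have $V_s\ge2n$, so~\eqref{F} forces $z\Lam_s\le1$. With~\eqref{adm} this gives
\begin{equation}
\Lam_S/G_S=1+z\Lam_S\le e^{O(\ln n\ln d)} .
\label{crude}
\end{equation}
Also $\|\RR\|^2\le\tr\WW\le n/\omega^2$, so $\G=(\II-\RR\Phi)\LL$ gives $(\G^2)_{SS}\le\Lam_S^2(1+n/\omega)^2$. Together with~\eqref{basic}, these bounds show that each of
\begin{equation}
\|\tilde\G\|^2,\qquad\frac{(\G^2)_{SS}}{G_S^2},\qquad\frac{|\G_{SS}-G_S|}{zG_S^2},\qquad\frac{nW_{SS}}{h_S^2}
\label{four}
\end{equation}
is at most $\omega^{-2}e^{O(\ln n\ln d)}$. By Lemma~\ref{lower}(i) and Cauchy--Schwarz, a negligible event contributes at most $1/n$ to the average of any of them.

Outside a negligible event we have $W_{SS}\le4M^2h_S^2/n$. For $z\Lam_S\le1$ this follows from the last inequality of~\eqref{basic}. For $z\Lam_S>1$ it follows from the first, with $t=a$, and Lemma~\ref{upper}. Hence
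\begin{equation}
\av{W_{SS}}\le5M^2h_S^2/n,\qquad\av{\|\tilde\G\|^2}\le2M^2 .
\label{apriori}
\end{equation}
The second bound also holds with $n-1$ or $n-2$ examples.

\paragraph{The predictive variance.}
The derivation in~\cite{Sollich} adds one example and replaces the denominator of the resulting update by its average. That denominator is
\[
u=\sigma^2+\psi(x^n)\T\G^-\psi(x^n),
\]
where $\G^-$ is formed from the first $n-1$ examples. To control it I expand $u$ as a function of $x^n$. Its low-degree coefficients are few, and each one concentrates over training sets. Its high-degree coefficients are small because a Hamming ball overlaps little with its distant translates.

\begin{lemma}\label{selfav}
${\rm Var}\,u\le a^2e^{-c\Delta}$.
\end{lemma}

\begin{proof}
We have $u=\sigma^2+\sum_Uu_U\phi_U(x^n)$, where $u_U=\sum_S\G^-_{S,S\triangle U}$. Since $\av{\G^-}$ is diagonal, $\av{u_U}=0$ for $U\ne\emptyset$, and so ${\rm Var}\,u=\sum_U{\rm Var}\,u_U$.

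Deleting example $i$ changes $\G^-$ to a matrix $\G^{(i)}$. The difference has rank at most one and lies between $0$ and $\G^{(i)}$. As $u_U$ is the trace of $\G^-$ times a permutation matrix, it changes by at most $\|\G^{(i)}\|$. The Efron--Stein inequality, \eqref{apriori} and $\|\GG\|\le1/z$ give
\[
{\rm Var}\,u_U\le2nM^2/z^2=2M^2a^2/n .
\]

On the other hand, with $\rho_U=\sum_Sh_Sh_{S\triangle U}$, Cauchy--Schwarz gives
\[
u_U^2\le z^{-2}\rho_U\sum_S(\tilde\G^-_{S,S\triangle U})^2 .
\]
The matrix $\tilde\G^-$ differs from ${\rm diag}(1+z\Lam_S)$ by rank at most $n$, and at most $2n$ modes have $z\Lam_S>1$. So it differs from ${\rm diag}(\min\{1+z\Lam_S,2\})$ by rank at most $3n$. Its squared off-diagonal entries therefore sum to at most $3n(\|\tilde\G^-\|+2)^2$. Using the first estimate for $|U|\le p$ and the second for $|U|>p$, we obtain for any integer $p\ge0$
\begin{equation}
{\rm Var}\,u=O(M^2a^2/n)\Big[V_p+\max_{|U|>p}\rho_U\Big].
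\label{var}
\end{equation}

Let $H(\xi)=-\xi\ln\xi-(1-\xi)\ln(1-\xi)$. There is an absolute $c_0\in(0,1)$ such that, for $0<\xi<1/2$,
\[
H(\xi/2)\le(1-c_0)H(\xi),\qquad
-\frac\xi4\ln[4\xi(1-\xi)]\ge c_0\min\{H(\xi),\ln2-H(\xi)\}.
\]
Indeed, $H(\xi/2)/H(\xi)$ is below 1 on $(0,1/2]$ and tends to $1/2$ at $0$. In the second inequality, the left side divided by the minimum is positive and continuous, and tends to $1/4$ at both ends.

Put $c_1=c_0/5$, and let $s$ be maximal with $V_s\le ne^{c_1\Delta}$. Then $1\le s<d/2$. Take $\xi=s/d$ and $p=\lfloor s/2\rfloor$. Since $h_S$ decreases with $|S|$, we have $h_S\le n/V_{s+1}\le e^{-c_1\Delta}$ for $|S|>s$. Thus $\rho_U\le2ne^{-c_1\Delta}+I_U$, where $I_U$ counts the sets $S$ with $|S|\le s$ and $|S\triangle U|\le s$. With $X=e^{dH(\xi)}$,
\[
I_U\le\sum_S\Big(\frac{\xi}{1-\xi}\Big)^{(|S|+|S\triangle U|)/2-s}=X\,[4\xi(1-\xi)]^{|U|/2}.
\]
For $|U|>p$ this is at most $\max\{X^{1-c_0},X^{1+c_0}N^{-c_0}\}$. Likewise $V_p\le e^{dH(\xi/2)}\le X^{1-c_0}$. The standard bound $X\le\sqrt{8s}\,N_s$, with $s=O(\ln n)$, gives $X\le ne^{2c_1\Delta}$. So $I_U$ and $V_p$ are at most $ne^{(4c_1-c_0)\Delta}=ne^{-c_1\Delta}$, and~\eqref{var} proves the lemma.
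\end{proof}

The next step is the leave-one-out argument of~\cite{Sollich}, which is also standard for sample covariance matrices~\cite{BaiZho}. The extra factor $h_S$ in the error bound is what will allow arbitrary teachers.

\begin{lemma}\label{mean}
For inputs drawn with or without replacement, and for all $S$,
\[
|\av{\G_{SS}}-G_S|\le e^{-c\Delta}h_SG_S=e^{-c\Delta}zG_S^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may take $\sigma^2>0$. Consider independent inputs first. Write $g_S=\av{\G_{SS}}$, $g_S^-=\av{\G^-_{SS}}$ and $\psi=\psi(x^n)$. By the Woodbury formula, the last column of $\RR$ is $r=\G^-\psi/u$, and $\G^--\G=u\,rr\T$. Exchangeability of the examples, $\av{\psi\psi\T}=\II$ and~\eqref{apriori} give
\[
1-g_S/\Lam_S=n\av{r_S\psi_S},\qquad\av{ur_S\psi_S}=g_S^-,\qquad\av{r_S^2}\le5M^2(G_S/a)^2 .
\]
Since $ur_S^2\le\G^-_{SS}$, $u\le a\max\{1,\|\tilde\G^-\|\}$ and $G_S\le a/n$, we have
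\[
0\le g_S^--g_S=\av{ur_S^2}\le\av{r_S^2}^{1/2}\av{u\,\G^-_{SS}}^{1/2}=O(M^2G_S/\sqrt n).
\]
Lemma~\ref{selfav} and Cauchy--Schwarz now give $\av u\av{r_S\psi_S}=g_S+O(e^{-c\Delta}G_S)$. With $\bar z=n/\av u$ and $\bar G_S=(\Lam_S^{-1}+\bar z)^{-1}$, this says that
\begin{equation}
g_S=\bar G_S+O(e^{-c\Delta}\,\bar z\bar G_SG_S).
\label{almost}
\end{equation}
Insert this into $\av u=\sigma^2+\sum_Sg^-_S$, using $\bar z\bar G_S\le1$ and $\tr\GG\le a$. The result is $F(\bar z)-n=O(e^{-c\Delta}n\bar z/z)$.

If $x^n$ is not a repeat, the posterior variance at $x^n$ is at least $\lambda_{\min}(C_A)$, so $u\ge\omega$. By Lemma~\ref{lower}(ii), therefore, $\av u\ge a/(2M)$ and $\bar z\le2Mz$. Then~\eqref{stable} gives $|\bar z/z-1|\le e^{-c\Delta}$. Since $\bar G_S-G_S=(z-\bar z)\bar G_SG_S$, the claim follows from~\eqref{almost}.

For sampling without replacement, note that $\G_{SS}$ is a convex function of $\sum_i\psi(x^i)\psi(x^i)\T$. By Hoeffding's theorem~\cite{Hoeffding}, the mean of a convex function of a sample sum is no larger without replacement than with it. This gives the upper bound. For the lower bound, take the first $n$ distinct terms of an independent sequence, and let $n'=n+\lceil ne^{-\Delta/2}\rceil$. The number of repeats among the first $n'$ terms is dominated by a binomial variable of mean at most $4ne^{-\Delta}$. So these terms contain our sample, except with the negligible probability $2^{-\sqrt n}$. When they do, our $\G$ dominates theirs. Finally, by~\eqref{stable}, passing from $n$ to $n'$ changes $G_S$ by only $O(Me^{-\Delta/2}zG_S^2)$.
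\end{proof}

\paragraph{The two learning curves.}

\begin{theorem}\label{t1}
There is an absolute constant $c>0$ such that the following holds for $d\ge d_0(b)$. For every student obeying~\eqref{adm}, every teacher, all $\sigma^2,\sigma_*^2\ge0$ and all $d\le n\le2^{d-d^{3/4}}$,
\[
|\eps(n)-\eps_1(n)|\le\max\{n^{-c},(n/N)^c\}\;\eps_1(n).
\]
\end{theorem}

\begin{proof}
Let $\tau^2=e^{-c\Delta}\ge1/n$ be the error in Lemma~\ref{mean}. I apply that lemma to two nearby students.

The first has $\LL^{-1}$ replaced by $\LL^{-1}+v\II$, where $v>0$ is the auxiliary parameter of~\cite{Sollich}. This preserves~\eqref{adm} and replaces $\G$ by $\G(\II+v\G)^{-1}$. Put $y=(1+\tau)z$ and choose
\[
v=y\,[1-n/F(y)]=\tau z(1-\gamma)[1+O(\tau)].
\]
The solution of~\eqref{F} for this student is $y-v$, so $G_S$ becomes $(\Lam_S^{-1}+y)^{-1}$. Subtracting the two instances of Lemma~\ref{mean} gives
\[
v\,\av{[\G^2(\II+v\G)^{-1}]_{SS}}=\tau zG_S^2\,[1+O(\tau)].
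\]
Outside a negligible event $v\|\G\|=O(M\tau)$, by Lemma~\ref{upper}. In view of~\eqref{four}, we conclude that
\begin{equation}
\av{(\G^2)_{SS}}=\frac{G_S^2}{1-\gamma}\,[1+O(M\tau)].
\label{bias}
\end{equation}

The second student has noise level $\sigma^2+t$. Now put $y=(1-\tau)z$ and choose
\[
t=[n-F(y)]/y=\tau a(1-\gamma)[1+O(\tau)].
\]
Its solution of~\eqref{F} is $y$, so Lemma~\ref{mean} gives $\av{(\G_t-\G)_{SS}}=\tau zG_S^2[1+O(\tau)]$. Outside a negligible event $t/\omega=O(M\tau)$, by Lemma~\ref{lower}. Hence~\eqref{basic} and~\eqref{four} give
\begin{equation}
\av{W_{SS}}=\frac{h_S^2}{n(1-\gamma)}\,[1+O(M\tau)].
\label{noise}
\end{equation}
Substitute~\eqref{bias} and~\eqref{noise} into~\eqref{exact}, all of whose terms are non-negative, and use $G_S/\Lam_S=1-h_S$.
\end{proof}

The derivation of~\eqref{noise} used only Lemmas~\ref{lower} and~\ref{mean} and the bounds~\eqref{basic} and~\eqref{four}. It therefore also holds for sampling without replacement, which gives access to the far end of the learning curve. Define
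\[
k=N(1-1/N)^n,\qquad\nu_n=\sum_{m\ge1}m^{-1}\Pr\{{\rm Bin}(n,1/N)=m\}.
\]
Here $k$ is the expected number of unseen inputs. The factor $\nu_n$ describes the averaging of noise over repeated inputs, and $\nu_n\sim N/n$ as $n/N\to\infty$.

\begin{theorem}\label{t2}
There is an absolute constant $c>0$ such that the following holds for $d\ge d_0(b)$. Let the student obey~\eqref{adm} and have $\sigma^2=0$, and let $n$ be such that $d\le k\le2^{d-d^{3/4}}$. Define $z$ by $\sum_S[1-h_S(z)]=k$, write $h_S=h_S(z)$, and set
\[
\eps_2(n)=\frac{N\sum_S\Lam_S^*(1-h_S)^2+k\,\nu_n\sigma_*^2}{\chi},\qquad\chi=\sum_Sh_S(1-h_S).
\]
Then, for every teacher and all $\sigma_*^2\ge0$,
\[
|\eps(n)-\eps_2(n)|\le\max\{k^{-c},(k/N)^c\}\;\eps_2(n).
\]
\end{theorem}

\begin{proof}
I use the standard fact that a Gaussian can be conditioned through either its covariance or its precision matrix. It plays the role that code duality plays in erasure decoding~\cite{ASW}.

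Regard functions as vectors in ${\mathbb R}^N$, and let $\bar A$ be the set of unseen inputs. The prediction is $\Pi\bar y$. Here $\bar y(x)$ is the mean of the $m_x$ outputs at $x\in A$, and $\Pi$ is the projection with range $C\,{\mathbb R}^A$ and null space ${\mathbb R}^{\bar A}$. The projection $(\II-\Pi)\T$ has range $C^{-1}{\mathbb R}^{\bar A}$ and null space ${\mathbb R}^A$. It is thus interpolation on $\bar A$ with covariance $C^{-1}$.

Let $\mathbf D$ denote multiplication by $x_1\cdots x_d$, which maps $\phi_S$ to $\phi_{S^c}$. Up to scale, ${\mathbf D}C^{-1}{\mathbf D}$ has eigenvalues $\Lam'_s=1/\Lam_{d-s}$, and these again obey~\eqref{adm}. Use primes for this dual student, trained on $\bar A$ with zero noise. Then $\II-\Pi={\mathbf D}(\Pi')\T{\mathbf D}$. Since the entries of $(\Pi')\T\phi_S$ on $\bar A$ are $N$ times row $S$ of $\RR'$, and $\tr\Pi'=|\bar A|$,
\begin{equation}
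\frac1N|(\II-\Pi)\phi_S|^2=N\,W'_{S^cS^c},\qquad
\frac1N\tr\Pi\Pi\T=1-\frac{2|\bar A|}N+\tr\WW'.
\label{dual}
\end{equation}
With $k$ examples, equation~\eqref{F} for the dual student has the solution $1/z$. So $h'_{S^c}=1-h_S$ and $k(1-\gamma')=\chi$.

Given its size $j$, the set $\bar A$ is a uniform sample without replacement. The indicators of unseen inputs are negatively associated, so $j$ obeys the Chernoff bounds~\cite{DubRan}:
\[
\Pr\{|j-k|>k^{3/4}\}\le2e^{-\sqrt k/3},\qquad\Pr\{j\ge i\}\le2^{-i}\quad(i\ge6k).
\]
By~\eqref{basic}, \eqref{crude} and Lemma~\ref{lower}(i), the mean of $W'_{SS}$ given $j$ is at most $(h'_S)^2e^{O(\ln(j+k)\ln d)}$. The sizes with $|j-k|>k^{3/4}$ therefore contribute at most $(h'_S)^2e^{-c\sqrt k}$ to $\av{W'_{SS}}$. For the other sizes~\eqref{noise} applies, and by~\eqref{stable} replacing $j$ by $k$ costs a factor $1+O(Mk^{-1/4})$. With $\delta=e^{-c\Delta(k)}$, we obtain
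\begin{equation}
\av{W'_{S^cS^c}}=\frac{(1-h_S)^2}\chi\,[1+O(\delta)].
\label{dualW}
\end{equation}
Cross terms between modes vanish on average, as in~\eqref{exact}. So~\eqref{dual} and~\eqref{dualW} give the first term of $\eps_2$.

Given $A$, the multiplicities $m_x$ are exchangeable. The error due to noise is therefore $\sigma_*^2\av{\Xi\,N^{-1}\tr\Pi\Pi\T}$, where $\Xi=|A|^{-1}\sum_{x\in A}1/m_x\le1$. The variable $\Xi|A|/N$ has mean $\nu_n$ and changes by at most $2/N$ when one input is changed. Since $n\le dN$, McDiarmid's inequality puts it within $N^{-1/4}$ of $\nu_n$, except with probability $2e^{-\sqrt N/(2d)}$. This exceptional event can be ignored, because $\tr\WW'\le N(bd)^{2d}$ always, by~\eqref{basic} and~\eqref{schur}. Atypical sizes $j$ contribute $O(ke^{-c\sqrt k})$, as above. On the remaining event $\Xi=\nu_n[1+O(\delta)]$, because $\nu_n\ge1/(2d)$. Finally, \eqref{dual} and~\eqref{dualW} show that $\av{N^{-1}\tr\Pi\Pi\T}$ equals $1+\sum_S(1-h_S)^2/\chi=k/\chi$ up to a factor $1+O(\delta)$. This gives the second term.
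\end{proof}

\section{Examples}

I begin with the scope of condition~\eqref{adm}. Let
\[
C(x,x')=\int e^{-t|x-x'|^2/(2d)}\,\mu(dt)
\]
for a fixed probability measure $\mu$ on $(0,\infty)$. The RBF, Ornstein--Uhlenbeck, Mat\'ern and rational quadratic covariance functions with lengthscale $\propto\sqrt d$ all have this form. The eigenvalues are $\Lam_s=\int e^{-t}\cosh^d(t/d)\tanh^s(t/d)\,\mu(dt)$. They are decreasing and log-convex in $s$, so $\Lam_{s+1}/\Lam_s\ge\Lam_1/\Lam_0\ge\Lam_1$. Fatou's lemma gives $\liminf d\Lam_1\ge\int te^{-t}\mu(dt)>0$, and so~\eqref{adm} holds. Covariance functions with vanishing eigenvalues are excluded.

Theorem~\ref{t1} cannot be extended to $n$ proportional to $N$. To see this, take all $\Lam_s$ equal and $\sigma^2=\sigma_*^2=0$. Then $\eps=(1-1/N)^n\sum_S\Lam^*_S$, whereas $\eps_1=(1-n/N)\sum_S\Lam^*_S$.

Now consider the scenario of Fig.~1 in~\cite{Sollich}, where up to three maxima were seen at $d=10$. Student and teacher have RBF covariance functions $\exp[-|x-x'|^2/(2l^2)]$, with lengthscales $l$ and $l_*$. For $m<N/2$ let $n[m]=\lfloor m\rfloor$. For $m>N/2$ let $n[m]$ be the least $n$ at which the expected number of distinct training inputs reaches $m$. The end and the middle of learning stage $L$ are then at
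\[
n_L=n[V_L],\qquad n'_L=n[V_L-N_L/2].
\]

\begin{theorem}\label{t3}
Let student and teacher be RBF, with $\sigma^2=0$ and with $l/\sqrt d$, $l_*/\sqrt d$ and $\sigma_*^2$ fixed and positive. As $d\to\infty$, uniformly over $L$ with $\ln d\le L\le d-\ln d$ and $|L-d/2|\ge d^{7/8}$,
\[
\eps(n_L)\sim\sigma_*^2\;\frac{l\sqrt{L(d-L)}}{2\,|d-2L|}\;\min\{1,N/n_L\}.
\]
This exceeds both $\eps(n'_L)$ and $\eps(n'_{L+1})$ by a factor of at least a positive constant times $\sqrt{\min\{L,d-L\}}$. For large $d$ the learning curve thus has at least $d-3d^{7/8}$ local maxima, of which at least $d/2-2d^{7/8}$ lie at $n>2^d$.
\end{theorem}

\begin{proof}
Constants may now depend on the fixed parameters. By Hoeffding's tail bound, the three sample sizes $n'_L<n_L<n'_{L+1}$ are covered by Theorem~\ref{t1} if $L<d/2$, and by Theorem~\ref{t2} if $L>d/2$. In either case the value of $z$ at $n[m]$ obeys $\sum_Sh_S=m+O(1)$. After rescaling, $\Lam_s=\beta^s$ with $\beta=\tanh(1/l^2)\sim1/l^2$. Write $z=w\beta^{-L}$ and
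\begin{equation}
\sum_Sh_S-V_L=\sum_{s>L}N_sh_s-\sum_{s\le L}N_s(1-h_s).
\label{balance}
\end{equation}
Note that $\beta N_{s+1}/N_s=O(1/L)$ for $s\ge L$, and $\beta N_{s-1}/N_s=O(1/(d-L))$ for $s\le L$. Both bounds tend to zero.

For fixed $w$, the right side of~\eqref{balance} is therefore $-N_L/(1+w)+o(N_L)$. It is increasing in $w$, so at $n'_L$ we have $w\to1$ and $\chi\sim N_L/4$. Likewise $\chi\sim N_{L+1}/4$ at $n'_{L+1}$.

Next take $w=\lambda[N_L/(\beta N_{L+1})]^{1/2}$ with $\lambda$ fixed, so that $w\to\infty$ and $\beta w\to0$. Each sum in~\eqref{balance} is dominated by its term nearest to $L$. With $\chi_0=(\beta N_LN_{L+1})^{1/2}\to\infty$, the two sums are asymptotic to $\lambda\chi_0$ and $\chi_0/\lambda$, and $\chi$ is asymptotic to their total. At $n_L$ they differ by $O(1)$, so $\lambda\to1$ and $\chi\sim2\chi_0$.

The teacher enters through $B=\sum_S\Lam_S^*(1-h_S)^2$. For a constant $K$ we have $\Lam^*_s\le(K/d)^s$ and $\beta\le K/d$. At all three sample sizes, $1-h_s\le\min\{1,2\beta^{L-s}\}$. Hence $B\le4\beta^2+\sum_{s\ge L}K^s/s!\to0$. For $L>d/2$ we even have $NB\le4N^2(K/d)^{d/2}\to0$, while $k\nu_n\ge1/2$. For $L<d/2$ we have $1-\gamma=\chi/n$. The two theorems therefore give
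\[
\eps+\sigma_*^2\sim\sigma_*^2\,\frac n\chi\quad(L<d/2),\qquad\qquad
\eps\sim\sigma_*^2\,\frac Nn\,\frac k\chi\quad(L>d/2).
\]
In the second case $n/N\sim\ln(N/k)\ge d^{3/4}\ln2$. As $k$ varies by a factor $O(d^2)$ between the three sample sizes, $N/n$ varies only by a factor $1+o(1)$.

Finally, since $|d-2L|\gg\sqrt d$, the binomial tails are asymptotically geometric:
\[
V_L\sim N_L\,\frac{d-L}{d-2L}\quad(L<d/2),\qquad N-V_L\sim N_{L+1}\,\frac{L}{2L-d}\quad(L>d/2).
\]
Dividing by $2\chi_0$ gives the stated value of $\eps(n_L)$. At $n'_L$ and $n'_{L+1}$, the ratio $n/\chi$ or $k/\chi$ is only $O(d/|d-2L|)$. The quotient is thus at least a constant times $l\sqrt{L(d-L)}/d$, as claimed. Each of the disjoint intervals $(n'_L,n'_{L+1})$ therefore contains a local maximum.
\end{proof}

The maxima with $L>d/2$ are invisible to the approximation~\eqref{eps1}. For $n>N$ and $\sigma^2\to0$ it predicts the monotonic decay $\sigma_*^2N/(n-N)$, whatever the teacher. The true curve instead peaks whenever the number of unseen inputs passes the number of eigenfunctions above one of these degrees. The discrepancy can be much larger for other teachers. Take the same student and the noise-free parity $\theta_*=x_1\cdots x_d$. At $n_L$ with $L>d/2$ as in Theorem~\ref{t3}, we have $h_d\to0$ and $\chi\le k$. Theorem~\ref{t2} then gives $\eps\ge[1-o(1)]N/k$, where $N/k\ge2^{d^{3/4}}$. The error is thus enormous although almost every input has been seen, and~\eqref{eps1} predicts zero.

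To summarize, on binary inputs and under~\eqref{adm}, Sollich's formula is asymptotically exact for every teacher from $n=d$ up to $n=2^{d-d^{3/4}}$. For a zero-noise student, the far end of the learning curve is governed by the same equations, applied to the inverse covariance function on the unseen inputs. Two problems remain. One is the crossover between the two ranges, which contains $O(d^{7/8})$ of the learning stages. The other is the second range at $\sigma^2>0$, where the duality is no longer exact. I have also made no attempt to optimize the exponents or $d_0$, and the bounds say nothing quantitative about dimensions as small as $d=10$.

\end{document}
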